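# Minimax Optimal Classification of Scaled Functional Data from the Estimated Second Moment Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies the classification of functions scaled to norm one when the groups differ in second moment structure and nothing else is assumed. Jiao, Frostig and Ombao bounded the misclassification probability of a centroid classifier built from the true second moment operators. We construct a classifier from the training sample alone and prove a finite-sample bound that holds for every distribution. Its risk exceeds the best guarantee that second moments can provide by at most an explicit remainder. The remainder is minimax optimal, up to universal constants, for every decay of the eigenvalues. The classifier is asymptotically perfect for all distributions with given second moment operators exactly when the ranges of their square roots intersect trivially. An augmented version also attains one half of the earlier bound, averaged over the groups, at the best dimension.

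**Keywords**: Functional data analysis, Leave-one-out stability, Minimax rate, Oracle inequality, Perfect classification, Second moment structure.

## 1 Introduction

Brain signals and many other functional observations fluctuate around zero, so their groups cannot be told apart by mean functions. For such data Jiao et al. (2020) proposed the second moment-based functional classifier (SMFC). Every function is scaled to norm one, and a new function $Y$ is assigned to the group $\Pi_g$ whose second moment operator $C_g$ is nearer to $Y\otimes Y$. Distance is measured on the first $d$ eigenfunctions $\nu_i$ of $(C_0-C_1)^2$. Their main result, Theorem 1, states that

$$
P(\Pi_{1-g}\mid \Pi_g)\le B_g(d):=\frac{4}{\delta_d^2}\sum_{i,j=1}^d\sigma_{ij}^{(g)},\qquad \delta_d^2=\sum_{i,j=1}^d\langle (C_0-C_1)\nu_i,\nu_j\rangle^2, \tag{1}
$$

where $\sigma^{(g)}_{ij}$ is the variance of $\langle Y,\nu_i\rangle\langle Y,\nu_j\rangle$ in group $g$.

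This result has three limitations. It concerns a rule that uses the unknown operators. Scaling forces $\delta_d^2\le2$, so $B_g(d)$ cannot tend to zero with $d$ unless every $\sigma_{ij}^{(g)}$ vanishes. Finally, the SMFC can fail at every $d$ even when the second moments separate the groups completely (Section 3.2).

Our main contribution is a classifier, computed from $n$ training functions, whose misclassification probability satisfies

$$
\mathcal R_n\le \inf_{\tau\ge0}\Big(\omega_\tau+\frac\tau n\Big)+25\sum_{j\ge1}\min\Big(\lambda_j,\sqrt{\lambda_j/n}\Big) \tag{2}
$$

for every distribution. Here the $\lambda_j$ are the eigenvalues of the pooled second moment operator. As $\tau$ grows, $\omega_\tau$ decreases to the smallest risk $\omega$ that any classifier can guarantee from $C_0$ and $C_1$, even when they are known. We also determine the minimax rate at which $\omega$ can be reached.

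Perfect classification of functional data has been studied under several kinds of assumptions. Delaigle & Hall (2012) established it for differences in means. Berrendero et al. (2018) related it to singularity of Gaussian measures, and Dai et al. (2017) treated independent scores. Wang et al. (2021) found minimax rates for Gaussian functions. Meister (2016) showed that the Bayes risk can in general be approached only at a logarithmic rate. Wakayama & Imaizumi (2021) obtained fast rates under the Delaigle–Hall condition with entropy and small ball assumptions. Jiao et al. (2023), a revision of the 2020 paper, proved consistency of the estimated centroid rule under eigenvalue gap conditions when a multi-lag version of (1) tends to zero.

A second line of work assumes only moment information. Lanckriet et al. (2002) and Magesh et al. (2022) optimized worst-case errors under moment constraints. Matsumoto (2018) expressed the largest quantum analogue of total variation distance as a semidefinite program. That program defines $\omega$, and we claim no novelty for this population quantity. The closest finite-sample result that we know is Theorem 1 of Banchi et al. (2021). In our notation it bounds the excess risk over $\omega_0$, with leading term $2\sum_j\sqrt{\lambda_j/n}$. This sum can be infinite, and $\omega_0$ can be close to $1/2$ when $\omega=0$.

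Our proofs adapt three known ideas. Leave-one-out analysis of distribution-free risk appears in Forster & Warmuth (2002) and Mourtada & Gaïffas (2022). Square-root regularization comes from Audibert & Bubeck (2009) and, for matrices, Allen-Zhu et al. (2015). The lower bounds use randomly labelled atoms, as in Devroye & Lugosi (1995).

Relative to these results, the present method offers the following.

- The bound applies to the estimated classifier and has leading constant one. It needs no eigenvalue gaps, common eigenfunctions or distributional model.
- The remainder is optimal for every spectrum, with no logarithmic loss.
- Perfect classification is attained whenever second moments can guarantee it.
- An augmented version also reaches half of the group average of (1) at the best $d$, without choosing $d$.

Section 2 fixes notation. Section 3 gives the algorithms and theorems, and Section 4 concludes. The proofs are in the appendix.

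## 2 Preliminaries

- Let $H=L^2[0,1]$ and $x\otimes x=\langle x,\cdot\rangle x$. For self-adjoint operators, $A\le B$ means that $B-A$ is positive semidefinite, and $A_+$ is the positive part of $A$.
- The Hilbert–Schmidt operators on $H$ form a Hilbert space $\mathcal S$ with norm $\|\cdot\|_{\mathcal S}$. The trace norm is $\|\cdot\|_1$.
- A classifier is a measurable function $\phi$ with values in $[0,1]$. It assigns $y$ to $\Pi_1$ with probability $\phi(y)$.
- Unless stated otherwise, $a\asymp b$ means that $a/b$ lies between two positive universal constants.

## 3 Model, risk bounds, and algorithm

### 3.1 General setting

Let $(Y_1,G_1),\dots,(Y_n,G_n),(Y,G)$ be independent and identically distributed, with $\|Y\|=1$ and group index $G\in\{0,1\}$. Put $\pi_g=P(G=g)$ and $C_g=E(Y\otimes Y\mid G=g)$. The risk of a classifier trained on the first $n$ pairs is

$$
\mathcal R_n=\pi_0P(\Pi_1\mid\Pi_0)+\pi_1P(\Pi_0\mid\Pi_1),
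$$

where the probabilities include the training sample. Separate samples of sizes $n_0,n_1$ fit this model with $n=\min(n_0,n_1)$: draw indices with any desired $\pi_g$, and each time take an unused function from the indicated group.

We work with a feature $Z=z(Y)$ in a separable Hilbert space $\mathcal F$, and with two commuting orthogonal projections $N_1,N_2$ such that $\|N_1z(y)\|=\|N_2z(y)\|=1$ for all $y$. Two choices are of interest.

- *Basic version*: $\mathcal F=H$, $z(y)=y$ and $N_1=N_2=I$.
- *Augmented version*: $\mathcal F=\mathbb R\oplus H\oplus\mathcal S$, $z(y)=(1,y,y\otimes y)$, and $N_1,N_2$ project on the first and second summands.

A *certificate* is a pair $V=(V_0,V_1)$ of bounded operators with

$$
V_0\ge0,\qquad V_1\ge0,\qquad V_0+V_1\ge tN_1+(1-t)N_2\ \text{ for some }t\in[0,1]. \tag{3}
$$

Let $\Gamma_g=E(1\{G=g\}\,Z\otimes Z)$. The *value* and the *size* of $V$ are

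$$
L(V)=\sum_g\operatorname{tr}(\Gamma_gV_g),\qquad |V|=\sum_g\operatorname{tr}(V_g-I)_+ .
$$

The scores $v_g(y)=\langle V_gz(y),z(y)\rangle$ satisfy $v_0+v_1\ge1$. The classifier $\phi=v_0/(v_0+v_1)$ therefore misclassifies a function $y$ of group $g$ with probability at most $\min\{1,v_g(y)\}$. Its risk is at most $L(V)$.

In the basic version $\Gamma_g=\pi_gC_g$, and we define

$$
\omega_\tau=\inf_{|V|\le\tau}L(V),\qquad \omega=\sup\{\operatorname{tr}M:\ 0\le M\le\pi_0C_0,\ M\le\pi_1C_1\}.
$$

The next proposition explains why $\omega$ is the right target. Parts (a) and (b) adapt the duality and the reverse tests of Matsumoto (2018). Part (c) follows from Douglas (1966).

**Proposition 1.**

(a) *The supremum defining $\omega$ is attained, and $\omega_\tau\downarrow\omega$ as $\tau\to\infty$.*

(b) *For any $\pi_g>0$ and $C_g$, there are mean-zero distributions with these second moments under which every classifier has risk at least $\omega$.*

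(c) *If $\pi_0,\pi_1>0$, then $\omega=0$ if and only if*

$$
\operatorname{Ran}C_0^{1/2}\cap\operatorname{Ran}C_1^{1/2}=\{0\}. \tag{4}
$$

**Remark:** Condition (4) holds on a dense $G_\delta$ set of pairs $(C_0,C_1)$ in trace norm. Indeed, $\omega$ is an infimum of continuous functions of the pair, so each set $\{\omega<\epsilon\}$ is open. For density, truncate both operators to finite rank, renormalize, and rotate one of them slightly into unused dimensions.

### 3.2 Independent functions

A good certificate may be large in directions where the eigenvalues are very small. Closeness of the empirical operators to the true ones in Hilbert–Schmidt norm does not control the risk sharply in this situation. We use instead a criterion whose solution changes little when one function is removed.

**Algorithm 1** Classification with parameter $0<\gamma\le1$

**Step 1.** Compute $Z_i=z(Y_i)$, $S_g=\sum_{i:G_i=g}Z_i\otimes Z_i$ and $A_g=S_g+\gamma I$. Let $\mathcal E$ be the smallest subspace that contains all $Z_i$ and is invariant under $N_1,N_2$. It is finite dimensional.

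**Step 2.** Among pairs $W$ of operators on $\mathcal E$ that satisfy (3) on $\mathcal E$, minimize

$$
J(W)=\sum_{g=0}^1\big\|(A_g^{1/2}W_gA_g^{1/2})^{1/2}-I\big\|_{\mathcal S}^2 .
$$

Extend each $W_g$ by $\gamma^{-1}I$ on $\mathcal E^\perp$.

**Step 3.** Compute $w_g=\langle W_gz(Y),z(Y)\rangle$. Assign $Y$ to $\Pi_1$ with probability $w_0/(w_0+w_1)$.

Step 2 is a strictly convex program. Without the constraint its solution would be $W_g=A_g^{-1}$, which gives regularized Mahalanobis distances. The deterministic rule that chooses the group with the smaller $w_g$ has at most twice the risk of Step 3.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma_0+\Gamma_1$, and put

$$
a_n=\sum_j\min\Big(\lambda_j,\sqrt{\lambda_j/n}\Big),\qquad b_n(\gamma)=\sum_j\min\Big(\frac{\lambda_j}\gamma,\frac1n\Big).
$$

Then $b_n(1)\le a_n$, and $a_n\to0$ by dominated convergence. The main theorem says that Algorithm 1 competes with all certificates at once.

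**Theorem 1.** *For every distribution of $(Y,G)$, every $n\ge1$, every $0<\gamma\le1$ and every certificate $V$, the risk of Algorithm 1 satisfies*

$$
\mathcal R_n\le L(V)+\frac{\gamma|V|}n+10a_n+15b_n(\gamma), \tag{5}
$$

$$
\sqrt{\mathcal R_n}\le\sqrt{L(V)+\frac{\gamma|V|}n}+7\sqrt{b_n(\gamma)}. \tag{6}
$$

The choice $\gamma=1$ needs no tuning and gives the following two consequences.

**Corollary 1.** *The basic version with $\gamma=1$ satisfies (2). For fixed $\pi_g>0$ and $C_g$, its largest risk over all distributions with these second moments converges to $\omega$, and no classifier has largest risk below $\omega$. If (4) holds, it is asymptotically perfect uniformly over these distributions. If (4) fails, no classifier is asymptotically perfect for all of them.*

**Corollary 2.** *If $C_0\ne C_1$, the augmented version with $\gamma=1$ satisfies*

$$
\mathcal R_n\le\min\left\{\inf_{\tau\ge0}\Big(\omega_\tau+\frac\tau n\Big),\ \inf_{d\ge1}\Big(\frac{\pi_0B_0(d)+\pi_1B_1(d)}2+\frac8{n\delta_d^2}\Big)\right\}+25a_n,
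$$

*where $a_n\to0$ is computed from the augmented feature.*

**Remark:** Corollary 2 also strengthens the separate inequalities in (1). If both $B_g(d)$ are positive and $\pi_g$ is proportional to $1/B_g(d)$, it gives

$$
\limsup_{n\to\infty}\left\{\frac{P(\Pi_1\mid\Pi_0)}{B_0(d)}+\frac{P(\Pi_0\mid\Pi_1)}{B_1(d)}\right\}\le1 .
$$

Inequality (1) bounds only each summand by one.

**Remark:** The gain over the SMFC is not only in the bound. Take orthonormal $e_0,\dots,e_{2k}$, with $0<\eta<1$ and $k\ge3/\eta^2$. Let group 0 put mass $\eta$ on $\pm e_0$ and spread the rest equally over $\pm e_1,\dots,\pm e_k$. Let group 1 be uniform on $\pm e_{k+1},\dots,\pm e_{2k}$. Then $\nu_1=\pm e_0$. Write $P_d$ for the projection on $\nu_1,\dots,\nu_d$. For $Y\perp e_0$, the squared distance to centroid 0 minus that to centroid 1 is

$$
\|P_dC_0P_d\|_{\mathcal S}^2-\|P_dC_1P_d\|_{\mathcal S}^2-2\langle(C_0-C_1)P_dY,P_dY\rangle>\eta^2-\frac3k\ge0 .
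$$

So the SMFC with known operators has $P(\Pi_1\mid\Pi_0)\ge1-\eta$ for every $d$. Complementary projections form a certificate of value and size zero. By (6), the basic version has $\mathcal R_n\le49(2k+1)/n$.

**Remark:** The proof of Theorem 1 uses only $E\|Z\|^2<\infty$ and the stated properties of $N_1,N_2$. It therefore covers $z=(1,\Phi)$ for any square integrable Hilbert-valued feature $\Phi$, with $N_1=N_2$ the projection on the first coordinate. This includes unscaled functions with four moments, multivariate functions, and lagged second moments of blocks of functions, provided that the training units are independent.

### 3.3 Optimality of the remainder

From now on we use the basic version. Fix $\tau\ge0$ and any sequence $\mu_1\ge\mu_2\ge\cdots\ge0$ with sum one. Put $t_d=\sum_{j>d}\mu_j$. Let $\mathcal P(\mu,\tau)$ consist of all distributions of $(Y,G)$, with arbitrary $\pi_g$, such that

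$$
\sum_{j>d}\lambda_j\le t_d\ \text{ for all }d,\qquad \omega_\tau=\omega .
$$

The first condition bounds the error of principal component truncation. The second bounds the size of the certificates needed to reach $\omega$. Let $\mathcal P_0(\mu,\tau)$ be the subclass with $\omega=0$. Define

$$
a_n^*=\sum_j\min\Big(\mu_j,\sqrt{\mu_j/n}\Big),\qquad b_n^*=\sum_j\min(\mu_j,1/n),
$$

$$
d_n=\min\{d\ge1:\ d^2\ge n\tau t_d\},\qquad \rho_n=\min(1,d_n/n).
$$

Theorem 2 gives the minimax rates over both classes.

**Theorem 2.** *For all $\mu$, $\tau$ and $n$, with infima over all classifiers trained on $n$ pairs,*

$$
\inf\sup_{\mathcal P(\mu,\tau)}(\mathcal R_n-\omega)\asymp a_n^*+\rho_n .
$$

*If $nt_1\ge1$, then also*

$$
\inf\sup_{\mathcal P_0(\mu,\tau)}\mathcal R_n\asymp b_n^*+\rho_n .
$$

*Algorithm 1 with $\gamma=\min(1,d_n/\tau)$ attains both rates.*

**Remark:** Let $\mu_j$ be proportional to $j^{-\alpha}$ with $\alpha>1$, and let $\tau\ge1$. Up to constants depending on $\alpha$,

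$$
a_n^*\asymp\begin{cases}n^{-1/2},&\alpha>2,\\ n^{-1/2}\log n,&\alpha=2,\\ n^{-1+1/\alpha},&\alpha<2,\end{cases}\qquad b_n^*\asymp n^{-1+1/\alpha},\qquad d_n\asymp(n\tau)^{1/(1+\alpha)} .
$$

For exponentially decaying $\mu_j$ and fixed $\tau$, perfect classification is reached at the rate $(\log n)/n$.

### 3.4 Selection of the tuning parameter

The parameter $\gamma$ in Theorem 2 depends on the class. It can be selected by validation. Suppose that $2n$ pairs are available. Let $l_0$ be the least integer with $2^{l_0}\ge\sqrt n$, and put $\kappa_l=\min(l,|l-l_0|)$.

**Algorithm 2** Classification with a selected parameter

**Step 1.** For a function $y$, let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $y\otimes y+\sum_{i\le n}Y_i\otimes Y_i$. For each $d=2^l\le2n$ with integer $l\ge0$, let $\phi_l(y)$ be the output at $y$ of Algorithm 1, run on the first $n$ pairs with

$$
\gamma=\min\Big\{1,\max\Big(e^{-n},\frac1d\sum_{j>d}s_j\Big)\Big\}.
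$$

**Step 2.** Compute $\hat p_l=n^{-1}\sum_{i=n+1}^{2n}|\phi_l(Y_i)-G_i|$.

**Step 3.** Use a classifier $\phi_l$ that minimizes $\sqrt{\hat p_l}+\sqrt{\kappa_l/n}$.

**Theorem 3.** *There is a universal constant $K$ such that, for all $n$, all $\mu$ and all $\tau\le e^n$, the risk $\mathcal R$ of Algorithm 2 satisfies*

$$
\sup_{\mathcal P(\mu,\tau)}(\mathcal R-\omega)\le K(a_n^*+\rho_n),\qquad \sup_{\mathcal P_0(\mu,\tau)}\mathcal R\le K(b_n^*+\rho_n).
$$

Each rate at $n$ is at most twice the rate at $2n$. One procedure is therefore minimax optimal over all these classes simultaneously.

## 4 Conclusion

For scaled functions, the best guarantee available from second moments can be reached from a training sample without distributional assumptions. We determined the cost of estimation for every spectrum, both when the groups overlap and when they can be classified perfectly. The augmented classifier also improves (1) by a factor of two in the limit.

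The bounds concern expected risk for two groups and independent training units. The target $\omega$ is a worst-case quantity, and a particular model may have a smaller Bayes risk. Sharp rates for serially dependent training functions and for many groups are not treated here.

## A Technical proofs

**Proof of Proposition 1.** (a) If $0\le M\le\Gamma_g$ for both $g$ and $V$ is a certificate, then $\operatorname{tr}M\le\sum_g\operatorname{tr}(MV_g)\le L(V)$. Hence $\omega\le\omega_\tau$.

Let $(e_j)$ be an orthonormal basis, and let $O_k$ project on its first $k$ elements. On the range of $O_k$, minimizing $L$ is a strictly feasible semidefinite program that is bounded below. By duality its value is $\operatorname{tr}M_k$ for some $M_k$ with $0\le M_k\le O_k\Gamma_gO_k$ for both $g$. Extending a feasible pair by the identity gives a certificate of finite size. Thus

$$
\inf_\tau\omega_\tau\le\operatorname{tr}M_k+\operatorname{tr}\{(\Gamma_0+\Gamma_1)(I-O_k)\}.
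$$

A subsequence of $M_k$ converges in the weak operator topology to some $M$ with $0\le M\le\Gamma_g$ for both $g$. Since $\langle M_ke_j,e_j\rangle\le\langle\Gamma_0e_j,e_j\rangle$, dominated convergence gives convergence of the traces. Therefore $\inf_\tau\omega_\tau\le\operatorname{tr}M\le\omega$.

(b) For a positive trace class operator with spectral decomposition $A=\sum_j\alpha_ju_j\otimes u_j$, let $m_A$ put mass $\alpha_j/2$ on each of $\pm u_j$. Give group $g$ the distribution $(m_M+m_{\Gamma_g-M})/\pi_g$. It has mean zero and second moment $C_g$. Any $\phi$ has risk at least

$$
\int\phi\,dm_M+\int(1-\phi)\,dm_M=\omega .
$$

For a trained classifier, apply this conditionally on the training sample.

(c) By Douglas (1966), $x\in\operatorname{Ran}C^{1/2}$ if and only if $c\,x\otimes x\le C$ for some $c>0$. A nonzero element of both ranges thus gives a nonzero feasible $M$. Conversely, an eigenvector of a feasible $M$ with positive eigenvalue lies in both ranges. $\square$

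Theorem 1 rests on two deterministic lemmas. Fix $m$ labelled functions and $\gamma\in(0,1]$. Form $\mathcal E,S_g,A_g$ and $J$ from all of them, and let all operators act on $\mathcal E$.

The feasible set $\mathcal K$ of Step 2 is nonempty, closed and convex, and a pair remains feasible when either operator is increased. Since $(\sqrt x-1)^2$ is strictly convex, the trace function $J$ is strictly convex. It is also continuous and coercive, so it has a unique minimizer $W$ in $\mathcal K$.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S=S_0+S_1$. Put

$$
\hat a=\sum_j\min(s_j,\sqrt{s_j}),\qquad \hat b=\sum_j\min(1,s_j/\gamma),\qquad R_g=(A_g^{1/2}W_gA_g^{1/2})^{1/2}.
$$

For a certificate $V$ on $\mathcal F$, write $\hat L(V)=\sum_g\operatorname{tr}(S_gV_g)$.

**Lemma 1.** *We have $R_g\ge I$. There is an operator $T\ge0$ such that, for every certificate $V$,*

$$
\sum_g\operatorname{tr}(R_g^2-R_g)=\operatorname{tr}T\le\hat L(V)+\gamma|V|+2\hat b, \tag{7}
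$$

$$
\sum_g\operatorname{tr}(R_g-I)\le\sqrt2\operatorname{tr}T^{1/2},\qquad \operatorname{tr}T^{1/2}\le\min\Big\{\hat a,\sqrt{\hat b\operatorname{tr}T}\Big\}. \tag{8}
$$

*Proof.* Raising the eigenvalues of $R_g$ that are below one to one increases $W_g$ and strictly decreases $J$. Hence $R_g\ge I$, that is, $W_g\ge A_g^{-1}$. In particular $J$ is differentiable at $W$, with partial gradients

$$
M_g=A_g^{1/2}(I-R_g^{-1})A_g^{1/2},\qquad 0\le M_g\le A_g .
$$

For any symmetric $X$, the pair $(W_0+\epsilon X,W_1-\epsilon X)$ is feasible for small $|\epsilon|$. Thus $M_0=M_1=:M$. Optimality gives

$$
\sum_g\operatorname{tr}\{M(U_g-W_g)\}\ge0\qquad\text{for all }U\in\mathcal K. \tag{9}
$$

Choose $N=tN_1+(1-t)N_2$ with $\Xi=W_0+W_1-N\ge0$. The pair $(W_0-\epsilon\Xi,W_1)$ is feasible for small $\epsilon>0$, so (9) gives $\operatorname{tr}(M\Xi)=0$. Hence $\Xi$ vanishes on $\operatorname{Ran}M$. Define

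$$
T_g=M^{1/2}W_gM^{1/2},\qquad T=T_0+T_1=M^{1/2}NM^{1/2}\le M .
$$

Since $MW_g=A_g^{1/2}(R_g^2-R_g)A_g^{-1/2}$, the operators $T_g$ and $R_g^2-R_g$ have the same eigenvalues. This proves the equality in (7). For $r\ge1$ we have $r-1\le\sqrt{r^2-r}$, so $\operatorname{tr}(R_g-I)\le\operatorname{tr}T_g^{1/2}$. Concavity of the trace of the square root now gives the first inequality in (8).

Let $k=\operatorname{rank}M$. Operator convexity of the inverse gives

$$
4(S+2\gamma I)^{-1}\le A_0^{-1}+A_1^{-1}\le W_0+W_1 .
$$

On $\operatorname{Ran}M$ the quadratic form of the right side equals that of $N\le I$. By the min–max principle, $s_j+2\gamma\ge4$, and so $s_j\ge2$, for all $j\le k$. In particular $k\le\hat b$.

Also $T\le M\le S/2+\gamma I$. The $j$th eigenvalue of $T$ is therefore at most $s_j/2+1\le s_j$ for $j\le k$, and it is zero for $j>k$. This gives $\operatorname{tr}T^{1/2}\le\hat a$. The Cauchy–Schwarz inequality gives $\operatorname{tr}T^{1/2}\le\sqrt{k\operatorname{tr}T}$, which completes (8).

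Finally, $M-S_g\le\gamma I$, and the quadratic form of $M-S_g$ is nonpositive on $\ker M$. Thus $M-S_g\le\gamma O_g$, where the projection $O_g$ on its positive eigenspace has rank at most $k$. Apply (9) to the compression of $V$ to $\mathcal E$, and use $V_g\le I+(V_g-I)_+$:

$$
\operatorname{tr}T\le\sum_g\operatorname{tr}(MV_g)\le\hat L(V)+\gamma\sum_g\operatorname{tr}(O_gV_g)\le\hat L(V)+\gamma|V|+2k .
$$

This proves (7). $\square$

For an index $i$ with $G_i=g$, let $W^{(i)}$ be the output of Step 2 when the $i$th pair is omitted. Put

$$
x_i=A_g^{-1/2}Z_i,\qquad r_i=\langle R_gx_i,x_i\rangle,
$$

$$
u_i=\langle W_gZ_i,Z_i\rangle=\|R_gx_i\|^2,\qquad u_i^-=\min\{1,\langle W_g^{(i)}Z_i,Z_i\rangle\}.
$$

**Lemma 2.** *For every $i$, $u_i^-\le u_i+5.5\,r_i$.*

*Proof.* Let $J^-$ be the criterion on $\mathcal E$ with $A_g$ replaced by $A_g^-=A_g-Z_i\otimes Z_i$.

We first check that $W^{(i)}$, restricted to $\mathcal E$, minimizes $J^-$ over $\mathcal K$. Let $\mathcal E^-\subseteq\mathcal E$ be the subspace formed without $Z_i$. The reflection in $\mathcal E^-$ commutes with $A_g^-$, $A_{1-g}$, $N_1$ and $N_2$. Averaging a feasible pair with its conjugate by this reflection gives a block diagonal feasible pair and, by convexity, does not increase $J^-$. On the block $\mathcal E\ominus\mathcal E^-$, the choice $\gamma^{-1}I$ is feasible and contributes zero. This proves the claim.

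Next we compare the two criteria. Write $x=x_i$, and for $U\in\mathcal K$ put $R_U=(A_g^{1/2}U_gA_g^{1/2})^{1/2}$. The $g$th term of $J(U)$ is $\operatorname{tr}(A_gU_g)-2\operatorname{tr}R_U+\dim\mathcal E$. Since $A_g^-U_g$ is similar to $(I-x\otimes x)R_U^2$, the $g$th term of $J^-(U)$ is

$$
\operatorname{tr}(A_g^-U_g)-2\|(I-x\otimes x)^{1/2}R_U\|_1+\dim\mathcal E .
$$

We have $0\le I-x\otimes x\le(I-x\otimes x)^{1/2}\le I$. The trace norm in the last display thus lies between $\operatorname{tr}R_U-\langle R_Ux,x\rangle$ and $\operatorname{tr}R_U$. Hence

$$
0\le J^-(U)-J(U)+\langle U_gZ_i,Z_i\rangle\le2\langle R_Ux,x\rangle . \tag{10}
$$

We may assume $u_i^->u_i$. Choose $U$ on the segment from $W$ to $W^{(i)}$ with $\langle U_gZ_i,Z_i\rangle=u_i^-$. Convexity gives $J^-(U)\le J^-(W)$. Applying (10) at $U$ and at $W$, we get

$$
J(U)-J(W)\le u_i^--u_i+2r_i . \tag{11}
$$

For positive definite $R$ and symmetric $R'$, expansion of the traces shows that

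$$
\|R'-I\|_{\mathcal S}^2-\|R-I\|_{\mathcal S}^2=\operatorname{tr}\{(I-R^{-1})(R'^2-R^2)\}+\|(R'-R)R^{-1/2}\|_{\mathcal S}^2 .
$$

Apply this identity to both groups. The first terms on the right add up to the nonnegative quantity in (9). Therefore

$$
J(U)-J(W)\ge\|(R_U-R_g)R_g^{-1/2}\|_{\mathcal S}^2 . \tag{12}
$$

Let $v=\sqrt{u_i^-}-\sqrt{u_i}=\|R_Ux\|-\|R_gx\|$. Then

$$
0<v\le\|(R_U-R_g)x\|\le\|(R_U-R_g)R_g^{-1/2}\|_{\mathcal S}\sqrt{r_i}.
$$

Since $u_i<u_i^-\le1$, we also have $u_i^--u_i\le2v$. Now (11) and (12) give $v^2\le r_i(2v+2r_i)$, so $v\le(1+\sqrt3)r_i$. The lemma follows because $2(1+\sqrt3)<5.5$. $\square$

**Proof of Theorem 1.** Apply the lemmas to the $m=n+1$ pairs consisting of the training sample and $(Y,G)$. Let

$$
Q_g=\sum_{i:G_i=g}x_i\otimes x_i=S_g(S_g+\gamma I)^{-1}.
$$

Then $0\le Q_g\le I$, and $\operatorname{tr}Q_g\le\hat b$ because $S_g\le S$. By Lemma 1,

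$$
\sum_ir_i=\sum_g\operatorname{tr}(Q_gR_g)\le2\hat b+\sqrt2\operatorname{tr}T^{1/2},
$$

$$
\sum_iu_i=\sum_g\operatorname{tr}(Q_gR_g^2)\le\operatorname{tr}T+\sum_ir_i .
$$

Lemma 2 then gives

$$
\sum_iu_i^-\le\operatorname{tr}T+13\hat b+10\operatorname{tr}T^{1/2}.
$$

Using each of the two bounds on $\operatorname{tr}T^{1/2}$ in (8), and then (7), we obtain

$$
\sum_iu_i^-\le\hat L(V)+\gamma|V|+10\hat a+15\hat b, \tag{13}
$$

$$
\Big(\sum_iu_i^-\Big)^{1/2}\le\sqrt{\operatorname{tr}T}+5\sqrt{\hat b}\le\sqrt{\hat L(V)+\gamma|V|}+7\sqrt{\hat b}. \tag{14}
$$

The classifier trained without the $i$th pair misclassifies $Y_i$ with probability at most $u_i^-$. By exchangeability, $\mathcal R_n\le m^{-1}E\sum_iu_i^-$. Also $E\hat L(V)=mL(V)$.

Let $f\ge0$ be concave with $f(0)=0$, and let $(e_j)$ be an eigenbasis of $\Gamma_0+\Gamma_1$. Jensen's inequality, applied to the spectral measure of $S$ and then to the sample, gives

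$$
E\operatorname{tr}f(S)\le\sum_jEf(\langle Se_j,e_j\rangle)\le\sum_jf(m\lambda_j).
$$

Thus $E\hat a\le ma_n$ and $E\hat b\le mb_n(\gamma)$. Taking expectations in (13) proves (5). Minkowski's inequality applied to (14) proves (6). $\square$

**Proof of Corollary 1.** Inequality (2) follows from (5) and $b_n(1)\le a_n$. Its right side depends only on $\pi_g$ and $C_g$, and tends to $\omega$ by Proposition 1(a). The other statements follow from parts (b) and (c). $\square$

**Proof of Corollary 2.** A basic certificate, extended by zero, satisfies (3) with $t=0$ and keeps its value and size. This gives the first term of the minimum.

For the second, let $P_d$ project on $\nu_1,\dots,\nu_d$, and put

$$
\Delta=P_d(C_1-C_0)P_d,\qquad e=(1,0,0),\qquad \beta=\delta_d^{-2}\big(-\langle\Delta,C_0\rangle_{\mathcal S},\,0,\,\Delta\big).
$$

Note that $\|\Delta\|_{\mathcal S}=\delta_d$. In group $g$ the statistic $\langle\beta,Z\rangle$ has mean $g$. By the Cauchy–Schwarz inequality its variance is at most $B_g(d)/4$.

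Take $V_0=2\beta\otimes\beta$ and $V_1=2(e-\beta)\otimes(e-\beta)$. Then $V_0+V_1\ge e\otimes e=N_1$ and $L(V)\le\sum_g\pi_gB_g(d)/2$. We have $e-\beta=\delta_d^{-2}(\langle\Delta,C_1\rangle_{\mathcal S},0,-\Delta)$ and $\|C_g\|_{\mathcal S}\le1$. So both $\|\beta\|^2$ and $\|e-\beta\|^2$ are at most $2/\delta_d^2$, and $|V|\le8/\delta_d^2$. Now apply (5). $\square$

**Proof of Theorem 2.** *Upper bounds.* For $c>0$,

$$
\sum_j\min(\lambda_j,c)=\min_{d\ge0}\Big(cd+\sum_{j>d}\lambda_j\Big).
$$

On $\mathcal P(\mu,\tau)$ this is at most $\sum_j\min(\mu_j,c)$. In particular $b_n(1)\le b_n^*$. The identity

$$
\min\big(x,\sqrt{x/n}\big)=\tfrac12\min(x,1/n)+\int_{1/n}^\infty\frac{\min(x,c)}{4\sqrt n\,c^{3/2}}\,dc
$$

then gives $a_n\le a_n^*$.

Take $\gamma=\min(1,d_n/\tau)$, read as $1$ when $\tau=0$. Then $\gamma\tau\le d_n$. If $\gamma=1$, we have $b_n(\gamma)\le b_n^*$. Otherwise

$$
b_n(\gamma)\le\frac{d_n}n+\frac{\tau t_{d_n}}{d_n}\le\frac{2d_n}n .
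$$

Both upper bounds follow from (5), (6), $b_n^*\le a_n^*$ and $\mathcal R_n\le1$.

*Lower bounds.* Fix an orthonormal sequence $(e_j)$. We average the risk over three families of distributions. Multiplying $Y$ by an independent random sign makes the group means zero and changes none of the calculations.

*First family.* Let $Y=e_j$ with probability $\mu_j$, and let

$$
P(G=1\mid Y=e_j)=\frac{1+\varepsilon_jh_j}2,\qquad h_j=\tfrac14\min\{1,(n\mu_j)^{-1/2}\},
$$

where the $\varepsilon_j$ are independent uniform signs. Let $V_0$ project on the span of the $e_j$ with $\varepsilon_j=1$, and let $V_1=I-V_0$. This certificate has size zero, and its value is the Bayes risk $\sum_j\mu_j(1-h_j)/2$. The operator $M=\frac12\sum_j\mu_j(1-h_j)\,e_j\otimes e_j$ is feasible and has the same trace. So $\omega_\tau=\omega$ equals the Bayes risk, and the distribution lies in $\mathcal P(\mu,\tau)$.

We have $\mathcal R_n-\omega=\sum_j\mu_jh_jq_j$, where $q_j$ is the probability of assigning $e_j$ to its less likely group. The Kullback–Leibler divergence between the laws of two training samples that differ only in $\varepsilon_j$ is

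$$
n\mu_jh_j\log\frac{1+h_j}{1-h_j}\le\frac{2n\mu_jh_j^2}{1-h_j}\le\frac16 .
$$

By Pinsker's inequality their total variation distance is below $1/2$. The average of $q_j$ is therefore at least $1/4$, and the average of $\mathcal R_n-\omega$ is at least $a_n^*/16$.

*Second family.* For $j\ge2$ put mass $p_j=\frac12\min(\mu_j,1/n)$ on $e_j$. Assign this atom to group $\varepsilon_j$, where the $\varepsilon_j$ are now independent and uniform on $\{0,1\}$. Put the remaining mass on $e_1$, in group 0. The tail condition holds, and complementary projections give $\omega_0=0$. So the distribution lies in $\mathcal P_0(\mu,\tau)$.

If the new function is an atom $e_j$, $j\ge2$, that is absent from the training sample, it is misclassified with average probability $1/2$. The average risk is thus at least

$$
\frac12\sum_{j\ge2}p_j(1-p_j)^n\ge\frac18\sum_{j\ge2}\min(\mu_j,1/n).
$$

When $nt_1\ge1$, the last sum is at least $1/n$, and hence at least $b_n^*/2$. The average risk is then at least $b_n^*/16$.

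*Third family.* It remains to account for $\rho_n$. It suffices to show that either $\rho_n\le8b_n^*$, or the minimax risk over $\mathcal P_0(\mu,\tau)$ is at least $3\rho_n/64$.

If $d_n=1$, then $\rho_n=1/n\le b_n^*$. Otherwise put $D=\min(d_n-1,n)$, so that

$$
D/n\ge\rho_n/2,\qquad D^2<n\tau t_D .
$$

Separating the cases $\mu_D\ge1/n$ and $\mu_D<1/n$ shows that $b_n^*\ge\min(D/n,t_D)$. If $4D>\tau$, then $t_D>D/(4n)$, and so $b_n^*\ge\rho_n/8$.

Suppose finally that $4D\le\tau$. Put $\theta=\sqrt{4D/\tau}$ and $c=\sqrt{1-\theta^2}$. For $1\le j\le D$, put mass $1/(4n)$ on

$$
y_j=ce_1+\theta e_{j+1}
$$

and assign it to an independent uniform group $\varepsilon_j\in\{0,1\}$. Put the remaining mass on $e_1$, in group 0.

The pooled operator has rank at most $D+1$. For $1\le d\le D$,

$$
\sum_{j>d}\lambda_j\le1-E\langle Y,e_1\rangle^2=\frac{D\theta^2}{4n}=\frac{D^2}{n\tau}<t_D\le t_d .
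$$

So the tail condition holds. Let $u=(c/\theta)\sum_j\varepsilon_je_{j+1}$, and let $O$ project on the span of the $e_{j+1}$ with $\varepsilon_j=1$. Define

$$
V_0=2u\otimes u+O,\qquad V_1=2(e_1-u)\otimes(e_1-u)+I-e_1\otimes e_1-O .
$$

Both operators are positive and $V_0+V_1\ge I$. Each $V_g$ annihilates every atom of group $g$, so $L(V)=0$. Moreover

$$
|V|\le2+4\|u\|^2\le2+\frac{4D(1-\theta^2)}{\theta^2}\le\tau .
$$

The distribution therefore lies in $\mathcal P_0(\mu,\tau)$. As in the second family, the average risk is at least

$$
\frac12\cdot\frac D{4n}\Big(1-\frac1{4n}\Big)^n\ge\frac{3D}{32n}\ge\frac{3\rho_n}{64}.\qquad\square
$$

**Proof of Theorem 3.** We may assume $d_n\le n$, since otherwise $\rho_n=1$. Let $p_l$ be the risk of $\phi_l$ conditional on the first $n$ pairs.

First we bound $Ep_l$ when $d=2^l\ge d_n$. The parameter $\gamma$ is a symmetric function of the $m=n+1$ functions involved. It is therefore the same in all $m$ leave-one-out problems, and (13), (14) and the exchangeability argument still apply.

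The sum $\sum_{j>d}s_j$ is at most the trace of $S$ on the orthogonal complement of any fixed $d$-dimensional subspace. Hence $E\sum_{j>d}s_j\le mt_d$. Since $\tau\le e^n$ and $n\tau t_d\le d^2$,

$$
\frac{\tau E\gamma}m\le\frac1n+\frac{\tau t_d}d\le\frac{2d}n .
$$

If $\gamma<1$, then $\hat b\le d+\gamma^{-1}\sum_{j>d}s_j\le2d$. So in all cases $\hat b\le\sum_j\min(1,s_j)+2d$, and $E\hat b/m\le b_n^*+2d/n$. It follows that

$$
Ep_l\le\omega+25a_n^*+\frac{32d}n\ \text{ on }\mathcal P(\mu,\tau),\qquad Ep_l\le98b_n^*+\frac{200d}n\ \text{ on }\mathcal P_0(\mu,\tau). \tag{15}
$$

Next we treat the selection. Let $\hat p$ be an average of $n$ independent $[0,1]$-valued variables with mean $p$. Theorem 1 of Hoeffding (1963) bounds the probability that $\hat p$ reaches a level $q$, on either side of $p$, by $\exp\{-n\,\mathrm{kl}(q,p)\}$. Here $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence, and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Define

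$$
\xi=\max_l\big\{n(\sqrt{\hat p_l}-\sqrt{p_l})^2-\kappa_l\big\}_+ .
$$

Since $\sum_le^{-\kappa_l}\le4$, a union bound gives $P(\xi>x)\le8e^{-x}$. Hence $E\xi\le1+\log8<4$.

By Step 3, the selected index $\hat l$ satisfies, for every $l$,

$$
\sqrt{p_{\hat l}}\le\sqrt{p_l}+2\sqrt{\kappa_l/n}+2\sqrt{\xi/n}.
$$

Minkowski's inequality gives

$$
\sqrt{\mathcal R}\le\sqrt{Ep_l}+\eta_l,\qquad \eta_l=\frac{2\sqrt{\kappa_l}+4}{\sqrt n}. \tag{16}
$$

For $\mathcal P_0(\mu,\tau)$, take the least $l$ with $2^l\ge d_n$. Then $2^l\le2d_n$ and $\eta_l^2\le36\cdot2^l/n$. The second assertion follows from (15) and (16).

For $\mathcal P(\mu,\tau)$, take the least $l\ge l_0$ with $2^l\ge d_n$. Then

$$
2^l\le2\max(d_n,\sqrt n)\le2n,\qquad \eta_l\le\frac{6\cdot2^{l-l_0}}{\sqrt n}\le\frac{6\cdot2^l}n .
$$

Risks are at most one, so (16) implies $\mathcal R\le Ep_l+2\eta_l$. Finally $a_n^*\ge n^{-1/2}$, because $x\mapsto\min(x,\sqrt{x/n})$ is subadditive and $\sum_j\mu_j=1$. Hence $2^l/n\le2(a_n^*+\rho_n)$, and (15) gives the first assertion. $\square$
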